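# A Last Chance for the Loser: A Short Proof for Two Projects with Maintenance Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discounting experimenter seeks one success from two independent exponential-bandit projects that differ only in their priors. Holding a second project is costly, and discarding it is irreversible. The main theorem of Forand (2010) is that either the less promising project is always discarded at once, or it is tried first, and discarded if it fails, on a set of priors of positive measure. I give a short, self-contained proof. It rests on one estimate: the project that will be kept is never tried just before the other is discarded. No Bellman equation, smooth-pasting condition or verification argument is needed. The conclusions hold for every optimal plan and all priors strictly between zero and one, and the set of positive measure is explicit.

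## 1 Introduction

A firm that pays to keep a second idea in reserve has a reason to settle its fate early. Forand (2010, 2015) shows that this can reverse the usual order of experimentation. His model has two independent projects, each either good or bad, with a common success rate when good. The maintenance cost and the discount rate are positive, and the first success ends the search. The better project is called the winner and the other the loser.

His main result (Forand 2010, Proposition 2) has three components. A comparison of two functions of one variable decides whether it can ever pay to hold both projects. If it can, the loser takes priority only inside a specified region of beliefs, and only for a final spell that ends in success or in its being discarded. Lastly, it does take priority on a set of beliefs of positive measure.

In this paper, I prove all three components by comparing schedules directly. The following calculation contains the main idea. Suppose that the loser is to be discarded at date $T$, and that the winner is to receive $x$ units of trial time before then. Postpone those trials, so that the loser finishes its own and is discarded $x$ units earlier. Nothing changes after date $T$, and the saving in maintenance is of order $x$. The probability of having succeeded by a given date falls by an amount of order at most $x$, and only at dates before $T$. So the loss is of order at most $xT$. When $T$ is small, postponement pays however small $x$ is.

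Hence every spell in which both projects are held ends with trials of the loser alone. The loser is then dropped according to a first-order condition in one variable. For suitable priors, that condition leaves so little time that the final trials of the loser fill the whole spell.

The model, the theorem and the idea of bringing the loser's trials forward are Forand's. I also keep his equation for the discarding boundary, his convexity argument for the interval on which it is defined, and his choice of looking near an end of that interval. His proof solves differential equations for the payoffs in the various regimes, joins them by value matching and smooth pasting, and finishes with a continuity argument. The uniform estimate in Lemma 3 is my contribution, and it allows all of these steps to be dropped. References to his statements and proofs are to the 2010 text. I have not compared the proofs in the journal version, and I know of no proof by another author.

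The exponential bandit framework is that of Keller, Rady and Cripps (2005). My Lemma 2 is a date-by-date form of the interchange argument of Gittins and Jones (1974), which Forand also uses. Minimising the probability of failure at all dates at once is the idea behind uniformly optimal search plans (Stone 1975, Chapter II). No result from any of these works is assumed below.

Section 2 sets out the model, and Section 3 orders a given set of trials. Section 4 states the main result and derives an optimal Markov policy. Section 5 concludes. Proofs not given in the text are in the Appendix.

## 2 Model

Projects $A$ and $B$ are independently good with probabilities $p$ and $q$, where $0<q\le p<1$. The experimenter divides a unit flow of trial time between the projects it holds. A good project succeeds at rate $G$ per unit of trial time, and a bad one never succeeds. The first success pays $1$ and ends the problem.

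The flow cost is $\overline k+\underline k$ while both projects are held, and $\overline k$ while only one is. Discarding is free and irreversible. Discarding both projects amounts to taking a safe project that pays $0$.[^1] Payoffs are discounted at rate $r$. Throughout,
$$r>0,\qquad \underline k>0,\qquad 0<\overline k<G,\qquad K:=r+\overline k+\underline k .$$

[^1]: Forand's notation also permits temporary use of the safe project. This cannot help. Measured in trial time, pauses multiply the flow payoff by a nonincreasing factor in $[0,1]$ and may add costs, so they yield no more than quitting at a random date.

### 2.1 Preliminaries: Plans and Payoffs

A single project with prior $p$ is worth
$$u(p)=\sup_{\tau\ge0}\int_0^\tau e^{-rt}\big[p(G-\overline k)e^{-Gt}-(1-p)\overline k\big]\,dt. \tag{1}$$
The integrand is positive exactly while the posterior exceeds $\overline k/G$, so that is where the experimenter stops. As a supremum of affine functions with slopes in $[0,G/r]$, the function $u$ is convex, nondecreasing and continuous on $[0,1]$. Also, $u(0)=0$ and $u(1)=(G-\overline k)/(r+G)$.

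Only failures are observed while the problem lasts, so decisions depend on time alone. A *plan* specifies the date $T\in[0,\infty]$ of the first discard, and the cumulative trial times $x_t$ of $A$ and $y_t=t-x_t$ of $B$. Both $x$ and $y$ are nondecreasing and start at $0$, and only their values on $[0,T]$ matter. From date $T$, the experimenter solves (1) for the better project, which may mean quitting at once.

Let $\ell(p)=\log(p/(1-p))$. By Bayes' rule, the beliefs at date $t$ satisfy
$$\ell(p_t)=\ell(p)-Gx_t,\qquad \ell(q_t)=\ell(q)-Gy_t. \tag{2}$$
The discounted probability of no success by date $t$ is
$$D_t=e^{-rt}\big(1-p+pe^{-Gx_t}\big)\big(1-q+qe^{-Gy_t}\big)=e^{-rt}\frac{(1-p)(1-q)}{(1-p_t)(1-q_t)}. \tag{3}$$
With $\pi_t=\dot x_tp_t+\dot y_tq_t$, we have $\dot D_t=-(r+G\pi_t)D_t$ almost everywhere. The payoff of a plan is therefore
$$V=\int_0^T(G\pi_t-\overline k-\underline k)D_t\,dt+D_T\,u(\max\{p_T,q_T\}) \tag{4}$$
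$$\phantom{V}=1-K\int_0^TD_t\,dt-D_T\big[1-u(\max\{p_T,q_T\})\big], \tag{5}$$
where the last terms are zero if $T=\infty$.

**Lemma 1.** *Optimal plans exist. Every optimal plan has $T<\infty$, and its continuation from any date $t\le T$ is optimal for the priors $(p_t,q_t)$.*

As in Forand's paper, the name $A$ will always go to the current winner. To see that this is harmless, let $d=(\ell(p)-\ell(q))/G$. Replacing $(x_t,y_t)$ by $(\min\{x_t,y_t+d\},\max\{y_t,x_t-d\})$ gives a plan whose beliefs are $\max\{p_t,q_t\}$ and $\min\{p_t,q_t\}$. By (3) and (5), its payoff is the same. From now on,
$$p_t\ge q_t,\quad\text{or equivalently}\quad x_t\le (t+d)/2,\qquad\text{for all }t\le T, \tag{6}$$
and the project discarded at $T$ is $B$.

## 3 Benchmark: Ordering a Given Set of Trials

Fix $T$ and the total trial time of each project. By (5), all that remains is to make $\int_0^TD_t\,dt$ small. This is achieved by running the winner's trials as early as possible.

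**Lemma 2.** *Every optimal plan satisfies $x_t=\min\{t,\ (t+d)/2,\ x_T\}$ for $t\le T$.*

An optimal plan thus has two phases before the discard, either of which may be empty. In the first, it *stays with the winner*: it tries $A$ alone while $p_t>q_t$, and splits its time equally once the beliefs meet. The second, or *culling phase*, begins when $x_t$ reaches $x_T$. In it, $B$ is tried alone and $A$'s belief stays at $p_T$.

## 4 Optimal Experimentation with Maintenance Costs

### 4.1 When the Winner Waits: A Minimal Last Chance

The next lemma makes precise the calculation in the Introduction. Let
$$\delta=\frac{\underline k}{K(r+2G)}>0 .$$
This constant does not depend on the priors.

**Lemma 3.** *In every optimal plan, $B$ is tried alone during the last $\min\{T,\delta\}$ units of time before it is discarded.*

In particular, if $B$ is not discarded at once, the culling phase is nonempty.

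### 4.2 When the Loser Goes: The Discarding Boundary

Define
$$h(q)=\frac{Gq-\overline k-\underline k}{r+Gq}=1-\frac{K}{r+Gq}.$$
This function is strictly increasing and strictly concave. Suppose that $B$ is tried alone near $T$, and vary $T$. Since $A$'s belief is fixed, (4) gives
$$\frac{dV}{dT}=D_T\,(r+Gq_T)\,\big[h(q_T)-u(p_T)\big].$$
If an optimal plan has $T>0$, then by Lemma 3 its culling phase can be either shortened or lengthened, so this derivative vanishes. Moreover, $B$'s belief has fallen strictly during that phase while $A$'s has not moved. If $T=0$, the phase can still be lengthened. Hence every optimal plan satisfies
$$\begin{cases} q_T<p_T\ \text{ and }\ h(q_T)=u(p_T) & \text{if }T>0,\\ h(q)\le u(p) & \text{if }T=0.\end{cases} \tag{7}$$

I can now state the main result. A project is *tried at date $t$* if its cumulative trial time has a positive right derivative there. By Lemma 2, these derivatives exist along optimal plans.

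**Proposition 1.** *Under the assumptions of Section 2, exactly one of the following cases holds.*

*i. $h\le u$ on $[0,1]$. Then, for all priors, every optimal plan discards $B$ immediately.*

*ii. There are $0<\underline p<\overline p<1$ such that $h(s)\ge u(s)$ if and only if $s\in[\underline p,\overline p]$. For each such $s$, the equation $h(q^*(s))=u(s)$ has a unique solution $q^*(s)\in[\underline p,s]$. Furthermore:*

*(a) Suppose that at a date $t<T$ an optimal plan tries $B$ alone, or tries it at all while $q_t<p_t$. Then*
$$\underline p<p_t<\overline p\qquad\text{and}\qquad q^*(p_t)<q_t\le p_t .$$
*From that date, the plan tries $B$ alone until its belief reaches $q^*(p_t)$, and then discards it.*

*(b) The set*
$$\mathcal W=\big\{(p,q):\ \underline p<p<\overline p,\quad \ell(p)-\ell(\underline p)<G\delta,\quad q^*(p)<q<p\big\}$$
*is nonempty and open, and so has positive Lebesgue measure. For priors in $\mathcal W$, the unique optimal plan holds both projects and tries $B$ alone until its belief reaches $q^*(p)$, and then discards it.*

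This contains Forand's Proposition 2, together with the culling rule of his Lemma 2. His $u_A$, $p_B^*$, $\underline p_A$ and $\overline p_A$ are my $u$, $q^*$, $\underline p$ and $\overline p$. An optimal Markov strategy that is admissible in his sense generates from each state an optimal plan with a right-continuous allocation. Its action in that state is the plan's initial action, so Proposition 1 applies at every state with interior beliefs.[^2]

[^2]: Forand writes case (i) as $u>h>0$. The second inequality fails near $0$ and is not needed. The weak inequality used here also covers the case in which $h$ touches $u$ at one point, which his two cases omit.

Since $u$ does not depend on $\underline k$, case (ii) holds exactly when
$$\underline k<\max_{s\in[0,1]}\big\{Gs-\overline k-(r+Gs)u(s)\big\}.$$
This threshold is positive. Indeed, for $\overline k/G<s<1$, the single-project value $u(s)$ is an integral of the ratios $(Gs_t-\overline k)/(r+Gs_t)$, at posteriors $s_t\le s$, against weights $-dD_t$ of total mass less than one. It is therefore less than $(Gs-\overline k)/(r+Gs)$.

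### 4.3 An Optimal Policy: One Number to Choose

Proposition 1 does not depend on this subsection, which records what else the same lemmas give. For $0<s\le p$, let $\sigma(s)$ be the following plan. Stay with the winner until $A$'s belief equals $s$. Then try $B$ alone for as long as $h(q_t)>u(s)$, and then discard it.

**Proposition 2.** *Under the assumptions of Section 2, the following hold.*

*i. Every optimal plan is $\sigma(s)$ for some $s$, and there is a largest $s=s(p,q)$ for which $\sigma(s)$ is optimal.*

*ii. The following Markov rule generates $\sigma(s(p,q))$, and is therefore optimal. If $s(p,q)<p$, stay with the winner. If $s(p,q)=p$ and $h(q)>u(p)$, try $B$ alone. Otherwise, discard $B$.*

*iii. If $h(p)\le u(p)$, every optimal plan discards $B$ immediately. In case (ii) of Proposition 1, $\sigma(p)$ is the unique optimal plan for all priors close enough to $(\overline p,\overline p)$.*

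The rule generates a piecewise constant allocation, so it is admissible in Forand's sense. Part (iii) shows that the loser also goes first near the upper end of the discarding boundary, whenever $q>q^*(p)$ and $p<\overline p$.

## 5 Conclusion

In the two-project model, the priority given to the loser comes from a comparison of orders of magnitude. Just before a discard, postponing the winner's trials saves maintenance to first order and costs delay only to second order. Together with the ordering of a fixed set of trials and one first-order condition, this proves Forand's main theorem.

I have not treated his extensions to more projects or to complementary projects. Nor have I reproved the supplementary claim, in his Lemma 3 and used in his Proposition 3, that the beliefs at which effort is shared form a single interval. The main theorem uses none of these.

## References

Forand, J. G. (2010). Keeping your options open. Working Paper 557, Rochester Center for Economic Research.

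Forand, J. G. (2015). Keeping your options open. *Journal of Economic Dynamics and Control 53*, 47–68.

Gittins, J. C. and D. M. Jones (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics*, 241–266. Amsterdam: North-Holland.

Keller, G., S. Rady, and M. Cripps (2005). Strategic experimentation with exponential bandits. *Econometrica 73*(1), 39–68.

Stone, L. D. (1975). *Theory of Optimal Search*. New York: Academic Press.

## A Appendix

*Proof of Lemma 1.* By the Arzelà–Ascoli theorem, the paths $x$ form a compact set under locally uniform convergence, and $T$ ranges over the compact set $[0,\infty]$. Since $0\le D_t\le e^{-rt}$, the payoff (5) is jointly continuous in the plan and the priors. So an optimal plan exists. Its continuations are optimal because they enter $V$ with weight $D_t>0$.

Suppose that $T=\infty$. The probability of no success by date $t$ decreases to a limit of at least $(1-p)(1-q)>0$, so the conditional probability of a later success tends to $0$. The continuation payoff then tends to $-(\overline k+\underline k)/r$, and quitting is eventually better. $\square$

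*Proof of Lemma 2.* Let $x^*_t=\min\{t,(t+d)/2,x_T\}$. This is a feasible path. By (6), $x_t\le x_t^*$ on $[0,T]$, and hence $x^*_T=x_T$.

For fixed $t$, regard (3) as a function of $x_t$, with $y_t=t-x_t$. Its logarithmic derivative is $-G(p_t-q_t)$, which is negative for $x_t<(t+d)/2$. So replacing $x$ by $x^*$ lowers $D_t$ strictly wherever the paths differ, and leaves the last term of (5) unchanged. As both paths are continuous, optimality requires $x=x^*$ on $[0,T]$. $\square$

*Proof of Lemma 3.* Passing to the continuation from date $\max\{T-\delta,0\}$, we may assume that $T\le\delta$. Suppose that $x_T>0$. Consider instead trying $B$ alone until date $y_T$, discarding it, trying $A$ until date $T$, and continuing optimally. Mark the quantities for this alternative with primes.

At date $T$, each project has received the same trial time as before. So $D'_T=D_T$, and the continuation value is again $u(p_T)$. The alternative pays no maintenance on $[y_T,T]$, so (5) gives
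$$V'-V=\underline k\int_{y_T}^TD'_t\,dt-K\int_0^T(D'_t-D_t)\,dt .$$
The first integral is over an interval of length $x_T$, on which
$$D'_t\ge e^{-(r+G)T}\ge1-(r+G)T.$$
For the second, note that $y'_t=\min\{t,y_T\}\ge y_t$. Then (3) gives $D'_t\le e^{-rt}(1-q+qe^{-Gy_t})$, and therefore
$$D'_t-D_t\le p\,(1-e^{-Gx_t})\le Gx_T .$$
Combining these bounds and using $\underline k<K$,
$$V'-V\ \ge\ x_T\big[\underline k-\underline k(r+G)T-KGT\big]\ >\ x_T\big[\underline k-K(r+2G)T\big]\ \ge\ 0 .$$
This contradicts optimality. $\square$

*Proof of Proposition 1.* If an optimal plan has $T>0$, then (7) gives
$$h(p_T)>h(q_T)=u(p_T). \tag{8}$$
This is impossible when $h\le u$, which proves (i).

Otherwise, $h-u$ is positive somewhere. It is continuous, strictly concave, and negative at $0$ and $1$. So it has exactly two zeros $\underline p<\overline p$, and is positive exactly between them. For $s\in[\underline p,\overline p]$,
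$$h(\underline p)=u(\underline p)\le u(s)\le h(s).$$
Hence $q^*(s)=h^{-1}(u(s))$ is well defined, continuous and in $[\underline p,s]$, with $q^*(s)<s$ for $s\in(\underline p,\overline p)$. It follows that $\mathcal W$ is nonempty and open. By (8), every optimal plan with $T>0$ has $p_T\in(\underline p,\overline p)$ and $q_T=q^*(p_T)$.

For (a), Lemma 2 places the date $t$ in the culling phase. So $B$ is tried alone on $[t,T]$, with $p_t=p_T$ and $q_t>q_T=q^*(p_t)$.

For (b), take an optimal plan for priors in $\mathcal W$. Since $h(q)>u(p)$, (7) gives $T>0$. Then $q_T=q^*(p_T)\ge\underline p$, so by (2),
$$Gy_T=\ell(q)-\ell(q_T)<\ell(p)-\ell(\underline p)<G\delta .$$
But $y_T\ge\min\{T,\delta\}$ by Lemma 3. Hence $T<\delta$, and the same lemma shows that $B$ is tried alone on all of $[0,T]$. Thus $p_T=p$ and $q_T=q^*(p)$, which determines the plan. $\square$

*Proof of Proposition 2.* For (i), Lemma 2 and (7) show that an optimal plan is $\sigma(p_T)$. The optimal plans form a compact set on which $T$ is finite, so the winner's terminal belief attains a maximum on it.

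For (ii), follow $\sigma(s(p,q))$ to any date $t\le T$. Its continuation is optimal, so $s(p_t,q_t)\ge s(p,q)$. If the inequality were strict, switching to $\sigma(s(p_t,q_t))$ at date $t$ would give an optimal plan from $(p,q)$ with a larger terminal belief. So $s(p_t,q_t)$ is constant along the plan, and the rule prescribes the plan's action at each date.

For (iii), rewrite (4) as
$$V=\int_0^Th(\pi_t)\,(-\dot D_t)\,dt+D_T\,u(p_T).$$
Suppose that $h(p)\le u(p)$ and that an optimal plan has $T>0$. Then $\pi_t\le p$ throughout, and $\pi_t=q_t<p$ just before $T$. So
$$V<(1-D_T)h(p)+D_Tu(p)\le u(p),$$
which is worse than discarding $B$ at once. This proves the first claim. In particular, every optimal plan at $(\overline p,\overline p)$ has $T=0$.

By the compactness and joint continuity in the proof of Lemma 1, any sequence of optimal plans for priors tending to $(\overline p,\overline p)$ has a subsequence converging to an optimal plan at that point. So all optimal plans for nearby priors have $T<\delta$. Lemma 3 then gives $p_T=p$, and by (i) the plan is $\sigma(p)$. $\square$
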